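\documentclass[times,sort&compress,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\begin{frontmatter}

\title{Identifiability of the population spectrum from the distribution of\\ the largest eigenvalue of an elliptical Wishart matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the distribution of the largest eigenvalue of a real central elliptical Wishart matrix, singular or not, with known degrees of freedom $n$ determines the eigenvalues of its positive definite scale matrix $\Sigma$. In the Gaussian case with $n\ge2$, we prove that the asymptotic expansion of the upper tail probability already determines all of them, with multiplicities and for every $\Sigma$. This fails for $n=1$. For a fixed dimension and every $n\ge1$, the whole distribution determines the eigenvalues under any known generator. It determines both the eigenvalues and an unknown generator, up to a common scale, within a class that contains the matrix-variate $t$ and Kotz-type models. If the generator is unrestricted, any two scale matrices of the same order can give the same distribution.
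\end{abstract}

\end{frontmatter}

\section{Introduction}

The distribution of the largest eigenvalue $\ell_1$ of an $m\times m$ Wishart matrix with $n$ degrees of freedom depends on the scale matrix $\Sigma$ only through its spectrum, that is, its eigenvalues counted with multiplicities. Sugiyama~\cite{Sugiyama} expressed this distribution by a hypergeometric function of a matrix argument in the sense of Constantine~\cite{Constantine}, and Shimizu and Hashiguchi~\cite{SH} treated the singular case $n<m$. Caro-Lopera et al.~\cite{CGB} obtained the distribution under an elliptical model with generator $h$. Shinozaki et al.~\cite{SSH} extended it to singular elliptical Wishart matrices. For a generator represented by its Maclaurin series, their formula reads
\begin{align}\label{eq:SSH}
\Pr(\ell_1<x)=C_{m,n}\det(x\Sigma^{-1})^{n/2}\,{}_1P_1\Bigl(h^{(k)}(0):\frac n2;\frac{m+n+1}{2};x\Sigma^{-1}\Bigr),
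\end{align}
where $C_{m,n}$ is a constant and ${}_1P_1$ is a series of zonal polynomials. Formula \eqref{eq:SSH} involves a function of $m$ variables, but only along one ray. It is natural to ask whether this ray determines the spectrum of $\Sigma$, even when $n$ is much smaller than $m$, and whether a change of $\Sigma$ can be offset by a change of $h$.

The upper tail of $\ell_1$ has been studied by the tube and Euler characteristic methods. Kuriki and Takemura~\cite{KT} treated $\Sigma=I_m$. Takayama et al.~\cite{TJKZ} represented the expected Euler characteristic by a multiple integral for general parameters. Kuriki et al.~\cite{KTT} found the leading term of the tail for every $\Sigma$. That term involves only the largest population eigenvalue, its multiplicity and one product over the other eigenvalues. Identification of parameters by the distribution of a maximum goes back to Anderson and Ghurye~\cite{AG}; see Mukherjea~\cite{Mukherjea} for a survey. For random matrices, Hayase~\cite{Hayase} and Bisi et al.~\cite{BCHW} studied identification by large-dimensional spectral distributions. We know of no earlier work on identification of $\Sigma$ by the distribution of $\ell_1$.

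We answer both questions for real central matrices with known $n$. The main result is that, in the Gaussian case with $n\ge2$, the asymptotic expansion of $\Pr(\ell_1>x)$ determines the whole spectrum. No genericity is assumed, so the eigenvalues may be repeated or satisfy arbitrary relations. In Section~\ref{sec:B}, we introduce a family of contour integrals and show that one of them determines the spectrum through its analytic continuation around the origin. In Section~\ref{sec:id}, we identify this function with the dominant part of the density of $\ell_1$ and prove the main result. We then show, for fixed $m$ and every $n\ge1$, that the distribution of $\ell_1$ determines the spectrum under any known generator, but not when the generator is unrestricted. In Section~\ref{sec:ex}, we identify the spectrum and the generator together, up to scale, in a class containing the matrix-variate $t$ and Kotz-type models.

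\section{Contour integrals $B_{jk}$ and their analytic continuation}\label{sec:B}

Throughout this section $n\ge2$. Let $A$ be an $m\times m$ positive definite matrix with distinct eigenvalues $a_1<\dots<a_d$ of multiplicities $\mu_1,\dots,\mu_d$, and put $a_0=0$. We write $[w^k]$ for the coefficient of $w^k$ in a Maclaurin series. For $x>0$, define
\begin{gather*}
D(z)=\det(A-zI_m),\qquad \omega(z)=e^{-xz}z^{(n-1)/2}D(z)^{-1/2},\\
p_j(x)=[w^{n-1}]\frac{e^{2xw}D(w)}{a_j-w},\qquad
\Theta(z)=\sum_{j=1}^d\frac{\mu_ja_jp_j(x)}{a_j-z}.
\end{gather*}
Each $p_j$ is a polynomial of degree $n-1$. Cut the $z$-plane along the parallel rays $C_j=a_j+e^{\ii\pi/4}[0,\infty)$, $0\le j\le d$, and take the branch of $\omega$ that is positive on $(0,a_1)$. The right bank of a cut is the side of larger real part. Let $\gamma_0$ run from $0$ to infinity along the right bank of $C_0$. For $j\ge1$, let $\gamma_j$ come from infinity along the left bank of $C_j$, circle $a_j$ counterclockwise, and return along the right bank. For $0\le j,k\le d$, define
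\begin{align*}
U_j(x)=\int_{\gamma_j}\omega(z)\,dz,\qquad
V_j(x)=\int_{\gamma_j}\Theta(z)\omega(z)\,dz,\qquad
B_{jk}=V_jU_k-U_jV_k.
\end{align*}
In particular, $B_{kj}=-B_{jk}$ and $B_{jj}=0$.

We need a class of functions that are determined by their asymptotic expansions. Let $\mathcal S$ be the sector $-3\pi/2<\arg x<\pi/2$. A holomorphic function $g$ on $\mathcal S$ has the Gevrey expansion $\sum_k g_kx^{-k}$ if, for each closed subsector, there is a constant $C$ such that
\begin{align*}
\Bigl|g(x)-\sum_{k=0}^{p-1}g_kx^{-k}\Bigr|\le C^{p+1}p!\,|x|^{-p}\qquad(|x|\ge1,\ p\ge0)
\end{align*}
in that subsector. Let $\mathcal H$ be the set of finite sums of functions $x^\alpha g(x)$ with $2\alpha\in\mathbb Z$ and such a $g$. We use three standard facts; see Chapters 4 and 5 of Balser~\cite{Balser}.
\begin{enumerate}
\item[(H1)] $\mathcal H$ is closed under products and differentiation, which act on the expansions term by term.
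\item[(H2)] An element of $\mathcal H$ with zero expansion vanishes identically. This is Watson's uniqueness theorem, which applies because the opening of $\mathcal S$ exceeds $\pi$.
\item[(H3)] Let $\phi$ be holomorphic on the union of the upper half-plane and a disc about $0$, with at most polynomial growth at infinity, and let $2\alpha$ be a positive integer. Then the integral of $e^{-xz}z^{\alpha-1}\phi(z)$ along $C_0$ extends, by rotation of the ray, to an element of $\mathcal H$. Its expansion is obtained by integrating the Maclaurin series of $\phi$ term by term.
\end{enumerate}
Statement (H3) also holds for a loop around $C_0$ and any integer $2\alpha$. To see this, subtract a Maclaurin polynomial from $\phi$ and apply Hankel's formula, by which the loop integral of $e^{-xz}z^{-\beta}$ is $2\pi x^{\beta-1}/\Gamma(\beta)$ times a constant of modulus one.

By (H2), a nonzero $f\in e^{-tx}\mathcal H$ satisfies $f(x)\sim cx^\alpha e^{-tx}$ as $x\to+\infty$, for some $c\ne0$ and some $\alpha$. We call $t$ the \emph{rate} of $f$ and write $\deg f=\alpha$. It follows that the sum of the spaces $e^{-tx}\mathcal H$, $t\in\mathbb R$, is direct. Every function in this sum therefore has a well-defined \emph{component} of each rate.

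\begin{theorem}\label{thm:deg}
For $j\ne k$, the function $B_{jk}$ is a nonzero element of $e^{-(a_j+a_k)x}\mathcal H$. For distinct $j,k\ge1$, and for all $j\ge1$ in the first formula,
\begin{align*}
\deg B_{0j}=\frac{n+\mu_j-3}{2},\qquad
\deg B_{jk}=n-4+\frac{\mu_j+\mu_k}{2}.
\end{align*}
\end{theorem}

\begin{proof}
By (H3) after translation by $a_j$, both $U_j$ and $V_j$ lie in $e^{-a_jx}\mathcal H$. The leading coefficient of $U_j$ is nonzero, and
\begin{align}\label{eq:degU}
\deg U_0=-\frac{n+1}2,\qquad \deg U_j=\frac{\mu_j}2-1\quad(j\ge1).
\end{align}
Moreover, if a rational function $r$ has only real poles and is regular at $a_j$, then
\begin{align}\label{eq:local}
\int_{\gamma_j}r(z)\omega(z)\,dz=\{r(a_j)+O(x^{-1})\}U_j\qquad(0\le j\le d).
\end{align}
In particular, $V_0/U_0=O(x^{n-1})$.

For $j\ge1$, we first remove the pole of $\Theta$ at $a_j$ by integration by parts. Put
\begin{align*}
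G(w)=e^{2xw}w^{1-n}D(w),\qquad
J(z)=\frac{2z\omega'(z)}{\omega(z)}=-2xz+n-1+\sum_{l=1}^d\frac{\mu_lz}{a_l-z},
\end{align*}
so that $wG'(w)=-J(w)G(w)$. Also put
\begin{align*}
p(x)=\Res_{w=0}\frac{G(w)}{w},\qquad
Z(z)=\Res_{w=0}\frac{zG(w)}{w(z-w)},\qquad
\Lambda(z)=\Res_{w=0}\frac{G(w)}{(z-w)^2}.
\end{align*}
Then $Z$ and $\Lambda$ are polynomials in $x$ and $1/z$. We have $Z'=-\Lambda$ and $\Res_{w=0}G'(w)/(z-w)=-\Lambda(z)$. Hence
\begin{align*}
\Theta(z)&=\Res_{w=0}\frac{G(w)}w\sum_{l=1}^d\frac{\mu_la_l}{(a_l-z)(a_l-w)}\\
&=\Res_{w=0}\frac{G(w)}w\Bigl\{2x+\frac{J(z)-J(w)}{z-w}\Bigr\}
=2xp(x)+\frac{J(z)}zZ(z)-\Lambda(z).
\end{align*}
Multiplication by $\omega$ gives $\Theta\omega=\{2xp(x)+\Lambda\}\omega+2(Z\omega)'$. The last term integrates to zero over $\gamma_j$ for $j\ge1$. As polynomials in $x$, the functions $2xp(x)$ and $\Lambda(z)$ have the leading terms $(2x)^n\det A/(n-1)!$ and $(2x)^{n-2}z^{-2}\det A/(n-2)!$, respectively. Thus \eqref{eq:local} yields
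\begin{align}\label{eq:ratio}
\frac{V_j}{U_j}=2xp(x)+\frac{(2x)^{n-2}\det A}{(n-2)!\,a_j^2}+O(x^{n-3})\qquad(j\ge1).
\end{align}
Consequently, $V_0/U_0-V_j/U_j$ has exact order $x^n$. For distinct $j,k\ge1$, the difference $V_j/U_j-V_k/U_k$ has exact order $x^{n-2}$, because $a_j^2\ne a_k^2$. The result follows from \eqref{eq:degU} and $B_{jk}=U_jU_k(V_j/U_j-V_k/U_k)$.
\end{proof}

For a function that continues analytically to the Riemann surface of $\log x$, put $\Delta f(x)=f(xe^{-2\pi\ii})-f(x)$. Let $\varepsilon_j=(-1)^{n-1+\mu_1+\dots+\mu_j}$ for $0\le j\le d$, and define
\begin{align*}
c_0=1+(-1)^n,\qquad \tau_0=\varepsilon_0,\qquad\qquad c_j=1,\qquad \tau_j=\varepsilon_j-\varepsilon_{j-1}\quad(j\ge1).
\end{align*}
Thus $\tau_0\neq0$, and for $j\ge1$ we have $\tau_j\ne0$ exactly when $\mu_j$ is odd.

\begin{theorem}\label{thm:mono}
The functions $B_{jk}$ continue analytically to the Riemann surface of $\log x$, and
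\begin{align}\label{eq:mono}
\Delta B_{jk}=\sum_{l=0}^dc_l\,(\tau_jB_{lk}+\tau_kB_{jl}).
\end{align}
\end{theorem}

\begin{proof}
We identify two combinations of paths if they give the same integrals of $\omega$ and of $\Theta\omega$. For $0\le j\le d$, let $\pi_j$ be a path in the cut plane from $0$ to infinity that ends along the right bank of $C_j$. Let $\pi_{-1}$ be the left bank of $C_0$. Then $\gamma_0=\pi_0$, $\gamma_j=\pi_j-\pi_{j-1}$ for $j\ge1$, and $\pi_{-1}=(-1)^{n-1}\pi_0$. The loop $\gamma_\infty=\pi_d-\pi_{-1}$ around all the cuts therefore equals $\sum_lc_l\gamma_l$.

Fix a point $z_*\in C_0$ with $|z_*|>a_d$. Continuing the integrand analytically along the path, deform $\pi_j$ into a bounded path from $0$ to $z_*$ followed by the radial ray from $z_*$. The chosen branch of $\omega$ jumps by the factor $(-1)^{n-1}$ across $C_0$ and by $(-1)^{\mu_l}$ across $C_l$. On the ray, the integrand is therefore $\varepsilon_j$ times its value on $\pi_{-1}$.

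The bounded path contributes an entire function of $x$. The contribution of the ray is continued to $\arg x=-\theta$ by replacing the ray with the circular arc from $z_*$ to $z_*e^{\ii\theta}$, followed by the radial ray from $z_*e^{\ii\theta}$. At $\theta=2\pi$, the path $\pi_j$ has become $\pi_j+\varepsilon_j\gamma_\infty$. Hence $\gamma_j$ becomes $\gamma_j+\tau_j\gamma_\infty$, and
\begin{align*}
\Delta U_j=\tau_j\sum_{l=0}^dc_lU_l,\qquad \Delta V_j=\tau_j\sum_{l=0}^dc_lV_l.
\end{align*}
On substitution into $V_jU_k-U_jV_k$, the terms containing $\tau_j\tau_k$ cancel, and \eqref{eq:mono} remains.
\end{proof}

The next theorem recovers the spectrum of $A$ from $B_{01}$ alone. Its proof alternates between analytic continuation and selection of components. This device comes from the Galois theory of irregular differential equations; see Katz~\cite{Katz} and van der Put and Singer~\cite{PS}. Different functions $B_{jk}$ can have the same rate, for example when $a_3=a_1+a_2$, and could then cancel. We use only rates at which a single term occurs.

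From now on, a tilde marks the objects attached to a second matrix or model with the same $n$. We write $\vartheta=x\,d/dx$. The polynomials in the statement will be needed for unknown generators.

\begin{theorem}\label{thm:recover}
Let $n\ge2$, and let $A$ and $\tilde A$ be positive definite matrices of orders $m$ and $\tilde m$. Suppose that
\begin{align*}
Q(\vartheta)B_{01}=\tilde Q(\vartheta)\tilde B_{01}\qquad(x>0)
\end{align*}
for nonzero polynomials $Q$ and $\tilde Q$ of degrees $q$ and $\tilde q$. If $q=\tilde q$ or $m=\tilde m$, then $A$ and $\tilde A$ have the same spectrum.
\end{theorem}

\begin{proof}
Put $b_{jk}=Q(\vartheta)B_{jk}$ and $\tilde b_{jk}=\tilde Q(\vartheta)\tilde B_{jk}$. For $t>0$, the operator $\vartheta$ preserves $e^{-tx}\mathcal H$ and raises the degree of a nonzero element by exactly one. Hence, for $j\ne k$, the function $b_{jk}$ is nonzero, with rate $a_j+a_k$ and degree $\deg B_{jk}+q$. Since $\vartheta$ commutes with $\Delta$, the $b_{jk}$ also satisfy \eqref{eq:mono}.

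Comparing rates and degrees in $b_{01}=\tilde b_{01}$ gives
\begin{align}\label{eq:first}
a_1=\tilde a_1,\qquad \mu_1-\tilde\mu_1=2(\tilde q-q).
\end{align}
Thus $\mu_1$ and $\tilde\mu_1$ have the same parity, and the constants $c_0,\tau_0,\tau_1$ are the same for both matrices. By \eqref{eq:mono},
\begin{align}\label{eq:step1}
\Delta b_{01}-(c_0\tau_0+\tau_1)b_{01}=\sum_{l=2}^d(\tau_1b_{0l}-\tau_0b_{1l}),
\end{align}
and this function is also the same for both matrices. It is zero if $d=1$. If $d\ge2$, its component of largest rate is $-\tau_0b_{1d}\ne0$. Hence $d=1$ if and only if $\tilde d=1$. For $d,\tilde d\ge2$ we distinguish two cases.

Suppose that $\mu_1$ is even, so that $\tau_1=0$. The nonzero components of \eqref{eq:step1} are then $-\tau_0b_{1l}$, $2\le l\le d$, with the distinct rates $a_1+a_l$. Therefore $d=\tilde d$, $a_l=\tilde a_l$ and $b_{1l}=\tilde b_{1l}$. Theorem~\ref{thm:deg} and \eqref{eq:first} give $\mu_l=\tilde\mu_l$ for $l\ge2$.

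Suppose that $\mu_1$ is odd, so that $\tau_1\ne0$. The component of largest rate in \eqref{eq:step1} gives $b_{1d}=\tilde b_{1\tilde d}$. As before, $a_d=\tilde a_{\tilde d}$ and $\mu_d=\tilde\mu_{\tilde d}$. Apply $\Delta$ to this common function:
\begin{align*}
\Delta b_{1d}=\sum_{l=0}^dc_l(\tau_1b_{ld}+\tau_db_{1l}).
\end{align*}
The functions $b_{0d}$ and $b_{1l}$ have rates at most $a_1+a_d$. The nonzero components of rate greater than $a_1+a_d$ are therefore exactly $\tau_1b_{ld}$, $1<l<d$, with the distinct rates $a_l+a_d$. Hence $d=\tilde d$, and for $1<l<d$ we obtain $a_l=\tilde a_l$ and $\mu_l-\tilde\mu_l=2(\tilde q-q)$.

In every case, including $d=1$, the distinct eigenvalues agree. Each difference $\mu_l-\tilde\mu_l$ equals $0$ or $2(\tilde q-q)$, and the second value occurs for $l=1$. If $m=\tilde m$, summation over $l$ gives $q=\tilde q$. If $q=\tilde q$, all multiplicities agree.
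\end{proof}

\section{Identification of the spectrum by the largest eigenvalue}\label{sec:id}

Let $\Sigma$ be positive definite, and let the real $m\times n$ random matrix $X$ have density
\begin{align*}
(\det\Sigma)^{-n/2}\,h(\tr\Sigma^{-1}XX^\top).
\end{align*}
Here the generator $h$ is any nonnegative measurable function for which this is a probability density. As in \cite{SSH}, we write $W=XX^\top\sim\mathcal{EW}_m(n,\Sigma;h)$. The positive eigenvalues of $W$ are $\ell_1>\dots>\ell_{\min(m,n)}$. For $h(y)=(2\pi)^{-mn/2}e^{-y/2}$ we write $W\sim\mathcal W_m(n,\Sigma)$.

We begin with this Gaussian case and put $A=\Sigma^{-1}/2$. Then $a_1$ corresponds to the largest eigenvalue of $\Sigma$. The alternating sum in the next theorem is the density of the Euler characteristic approximation, and the first change of variables in the proof is that of Takayama et al.~\cite[Theorem~1]{TJKZ}. Laplace inversion of integrals over the sphere is also known; see Mo~\cite{Mo}. A twofold integral for the sum without signs was obtained by Recher et al.~\cite{RKG}.

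\begin{theorem}\label{thm:density}
Let $W\sim\mathcal W_m(n,\Sigma)$ with $n\ge2$, and let $f_k$ be the density of $\ell_k$. Then, for almost every $x>0$,
\begin{align}\label{eq:alt}
\sum_{k=1}^{\min(m,n)}(-1)^{k-1}f_k(x)=\frac1{4\pi\ii}\sum_{j=1}^dB_{0j}(x).
\end{align}
Moreover, there is a $\delta>0$ such that
\begin{align}\label{eq:error}
\int_y^\infty\Bigl|f_1(x)-\frac{B_{01}(x)}{4\pi\ii}\Bigr|\,dx=O(e^{-(a_1+\delta)y})\qquad(y\to\infty).
\end{align}
\end{theorem}

\begin{proof}
Denote the left-hand side of \eqref{eq:alt} by $f_*(x)$. Write $X=ruv^\top+Y$, where $r>0$, $u\in S^{m-1}$, $v\in S^{n-1}$, $u^\top Y=0$ and $Yv=0$. We regard $Y$ as an $(m-1)\times(n-1)$ matrix in orthonormal bases of $u^\perp$ and $v^\perp$. Spheres carry their surface measures, and determinants of order zero equal one. The off-diagonal blocks of $dX$ are $r\,du-Y\,dv$ and $(r\,dv-Y^\top du)^\top$. The Jacobian is therefore the absolute value of
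\begin{align*}
\det\begin{pmatrix}rI_{m-1}&-Y\\-Y^\top&rI_{n-1}\end{pmatrix}=r^{n-m}\det(r^2I_{m-1}-YY^\top).
\end{align*}
For each $k$, almost every $X$ has exactly two such representations with $r^2=\ell_k$, and the determinant then has sign $(-1)^{k-1}$. Let $A_u$ be the restriction of the quadratic form $A$ to $u^\perp$, so that $\tr AXX^\top=r^2u^\top Au+\tr A_uYY^\top$. Putting $x=r^2$ and integrating over $v$ and $Y$ gives
\begin{align}\label{eq:KR}
f_*(x)=\frac{x^{(n-m-1)/2}(\det A)^{n/2}}{2\pi^{(m-1)/2}\Gamma(n/2)}
\int_{S^{m-1}}\frac{e^{-xu^\top Au}}{(\det A_u)^{(n-1)/2}}\,\E\det(xI_{m-1}-W_u)\,du,
\end{align}
where $W_u\sim\mathcal W_{m-1}(n-1,A_u^{-1}/2)$.

A principal minor of order $k$ of $W_u$ has expectation $(n-1)(n-2)\cdots(n-k)$ times the corresponding minor of $A_u^{-1}/2$. The sum of the principal minors of order $k$ of $A_u^{-1}$ is $(-1)^k[w^k]\det(A_u-wI_{m-1})/\det A_u$. Hence
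\begin{align*}
\E\det(xI_{m-1}-W_u)=\frac{(n-1)!\,x^{m-n}}{2^{n-1}\det A_u}\,[w^{n-1}]\,e^{2xw}\det(A_u-wI_{m-1}).
\end{align*}
By Cramer's rule, $\det(A_u-wI_{m-1})=D(w)\,u^\top(A-wI_m)^{-1}u$. Thus $\det A_u=(\det A)\,u^\top A^{-1}u$, and the coefficient above equals $u^\top Pu$, where $P$ acts as $p_j(x)$ on the $a_j$-eigenspace of $A$. We insert these expressions in \eqref{eq:KR} and use the duplication formula and the gamma integral. With $K_\eta=A+\eta A^{-1}$, this gives
\begin{align}
f_*(x)&=\frac{\Gamma((n+1)/2)\,x^{(m-n-1)/2}}{2\pi^{m/2}(\det A)^{1/2}}\int_{S^{m-1}}\frac{e^{-xu^\top Au}\,u^\top Pu}{(u^\top A^{-1}u)^{(n+1)/2}}\,du\nonumber\\
&=\frac{x^{m/2}}{2\pi^{m/2}(\det A)^{1/2}}\int_0^\infty\eta^{(n-1)/2}\int_{S^{m-1}}e^{-xu^\top K_\eta u}\,u^\top Pu\,du\,d\eta.\label{eq:sphere}
\end{align}

For any fixed symmetric matrix $N$ and all $x>0$, we have
\begin{align}\label{eq:inv}
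\frac{x^{m/2}}{\pi^{m/2}}\int_{S^{m-1}}e^{-xu^\top K_\eta u}\,u^\top Nu\,du
=\frac1{2\pi\ii}\int_{-\ii\infty}^{\ii\infty}e^{-x\xi}\,\frac{\tr N(K_\eta-\xi I_m)^{-1}}{\det(K_\eta-\xi I_m)^{1/2}}\,d\xi.
\end{align}
Indeed, multiply the left-hand side by $e^{x\xi}$ and integrate over $x>0$. The result is a Gaussian integral in polar coordinates, whose value is the fraction on the right. That fraction is $O(|\xi|^{-3/2})$, so the inversion formula applies.

Take $N=P$, and bend the path in \eqref{eq:inv} onto the hyperbola
\begin{align*}
\xi=z_1+z_2,\qquad z_1\in e^{\ii\pi/4}(0,\infty),\qquad z_2=\eta/z_1.
\end{align*}
No singularity is crossed, because the hyperbola meets the real axis only at $\sqrt{2\eta}$, whereas $a_j+\eta/a_j\ge2\sqrt\eta$. As $\eta$ varies, $z_2$ runs over the ray $e^{-\ii\pi/4}(0,\infty)$. In the new variables,
\begin{gather*}
K_\eta-\xi I_m=A^{-1}(A-z_1I_m)(A-z_2I_m),\qquad d\xi\,d\eta=(z_1-z_2)\,dz_1\,dz_2,\\
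(z_1-z_2)\tr P(K_\eta-\xi I_m)^{-1}=\Theta(z_1)-\Theta(z_2).
\end{gather*}
The arguments of $a_j-z_1$ and $a_j-z_2$ have opposite signs, so their principal square roots multiply. Formula \eqref{eq:sphere} becomes the absolutely convergent integral
\begin{align*}
f_*(x)=\frac1{4\pi\ii}\int_0^{\infty e^{\ii\pi/4}}\!\!\int_0^{\infty e^{-\ii\pi/4}}\{\Theta(z_1)-\Theta(z_2)\}\,\omega(z_1)\omega(z_2)\,dz_2\,dz_1.
\end{align*}
The path of $z_1$ is $\gamma_0$. The path of $z_2$ can be deformed in the cut plane into $\pi_d=\gamma_0+\dots+\gamma_d$. This proves \eqref{eq:alt}.

Finally, $\E\exp(s\tr W)<\infty$ for $s<a_1$. For $k\ge2$, Markov's inequality therefore gives
\begin{align*}
\Pr(\ell_k>y)\le\Pr(\tr W>2y)=O(e^{-3a_1y/2}).
\end{align*}
For $j\ge2$, the function $B_{0j}$ has rate $a_j>a_1$. Thus \eqref{eq:error} follows from \eqref{eq:alt}.
\end{proof}

By Theorems~\ref{thm:deg} and \ref{thm:density}, integration of the expansion of $B_{01}$ yields an asymptotic expansion
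\begin{align}\label{eq:tail}
\Pr(\ell_1>x)\sim K\,(a_1x)^{(n+\mu_1-3)/2}e^{-a_1x}\Bigl(1+\sum_{k=1}^\infty r_kx^{-k}\Bigr).
\end{align}
The leading constant was found by Kuriki et al.~\cite[Theorem~3.1]{KTT}. In the present notation it is
\begin{align*}
K=\frac{\sqrt\pi}{\Gamma(n/2)\Gamma(\mu_1/2)}\prod_{j=2}^d\Bigl(1-\frac{a_1}{a_j}\Bigr)^{-\mu_j/2}.
\end{align*}
Our main result states that \eqref{eq:tail} determines the spectrum, even if $K$ is disregarded.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $W\sim\mathcal W_m(n,\Sigma)$ and $\tilde W\sim\mathcal W_{\tilde m}(n,\tilde\Sigma)$, where $\Sigma$ and $\tilde\Sigma$ are positive definite. Suppose that there is a constant $c>0$ such that, for every $k$,
\begin{align}\label{eq:flat}
\frac{\Pr(\ell_1>x)}{\Pr(\tilde\ell_1>x)}=c+O(x^{-k})\qquad(x\to\infty).
\end{align}
Then $m=\tilde m$, the matrices $\Sigma$ and $\tilde\Sigma$ have the same spectrum, and $c=1$.
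\end{theorem}

\begin{proof}
By \eqref{eq:tail}, we have $a_1=\tilde a_1$. Hence $B_{01}-c\tilde B_{01}$ belongs to $e^{-a_1x}\mathcal H$. Suppose that it is nonzero, with degree $\beta$. By \eqref{eq:error}, the difference $\Pr(\ell_1>x)-c\Pr(\tilde\ell_1>x)$ is then asymptotic to a nonzero multiple of $x^\beta e^{-a_1x}$. This contradicts \eqref{eq:flat} for large $k$. Therefore $B_{01}=c\tilde B_{01}$, and Theorem~\ref{thm:recover} applies with $q=\tilde q=0$. Equal spectra give equal distributions, so $c=1$.
\end{proof}

The assumption of a common $n$ cannot simply be dropped, since $\mathcal W_m(n,I_m)$ and $\mathcal W_n(m,I_n)$ give the same distribution of $\ell_1$. Section~\ref{sec:ex} shows that $n\ge2$ is also needed. In a fixed dimension, finitely many terms of \eqref{eq:tail} suffice, although the following proof gives no explicit bound on their number.

\begin{corollary}\label{cor:finite}
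For each $m\ge1$ and $n\ge2$, there is an integer $k_0=k_0(m,n)$ with the following property. If $\Sigma$ and $\tilde\Sigma$ both have order $m$ and \eqref{eq:flat} holds for $k=k_0$, then they have the same spectrum.
\end{corollary}

\begin{proof}
If the ratio in \eqref{eq:flat} has a positive limit, then $a_1=\tilde a_1$ and $\mu_1=\tilde\mu_1$. We may thus treat each of the $m$ possible values of $\mu_1$ separately. List the eigenvalues of $A$ that exceed $a_1$ as $\alpha_1,\dots,\alpha_{m-\mu_1}$, with repetitions. Let $\mathcal R$ be the algebra of rational functions generated over $\mathbb C$ by $a_1^{\pm1}$, $\alpha_l^{\pm1}$ and $(\alpha_l-a_1)^{-1}$.

Remove the factor $(\det A)^{-1/2}$ from $U_0$ and $V_0$, and the factor $a_1^{(n-1)/2}\prod_l(\alpha_l-a_1)^{-1/2}$ from $U_1$ and $V_1$. By (H3), all remaining expansion coefficients lie in $\mathcal R$. By \eqref{eq:ratio}, the remaining leading coefficient of $B_{01}$ is a nonzero constant times $\det A$, which is a unit of $\mathcal R$. Hence every $r_k$ in \eqref{eq:tail} lies in $\mathcal R$.

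By Hilbert's basis theorem, the ideal of $\mathcal R\otimes\mathcal R$ generated by all the differences $r_k-\tilde r_k$ is generated by those with $k<k_0$, for some $k_0\ge1$. Condition \eqref{eq:flat} for $k=k_0$ makes these generators vanish. Then $r_k=\tilde r_k$ for all $k$, and Theorem~\ref{thm:main} applies.
\end{proof}

We now turn to general generators, with $m\ge1$ and $n\ge1$ fixed. We use the stochastic representation $X=R\,\Sigma^{1/2}\Xi$, in which $\Xi$ is uniform on the unit sphere of $\mathbb R^{m\times n}$ and is independent of $R>0$; see Fang and Zhang~\cite{FZ}. It gives
\begin{align}\label{eq:prod}
\ell_1=R^2\,T_\Sigma,
\end{align}
where $T_\Sigma$ is the largest eigenvalue of $\Sigma^{1/2}\Xi\Xi^\top\Sigma^{1/2}$. The variable $T_\Sigma$ is bounded away from $0$ and $\infty$. Hence $M_\Sigma(s)=\E\,T_\Sigma^s$ is an entire function of exponential type, and it is positive on the real axis. For imaginary $s$, put
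\begin{align*}
M_h(s)=\E R^{2s}=\frac{\pi^{mn/2}}{\Gamma(mn/2)}\int_0^\infty y^{mn/2+s-1}h(y)\,dy.
\end{align*}
We call two generators $h$ and $\tilde h$ \emph{comparable} if, for imaginary $s$ near $0$, the ratio $M_{\tilde h}(s)/M_h(s)$ agrees with a meromorphic function on $\mathbb C$ that has only finitely many nonreal zeros and poles.

\begin{theorem}\label{thm:ell}
Let $m,n\ge1$, $W\sim\mathcal{EW}_m(n,\Sigma;h)$ and $\tilde W\sim\mathcal{EW}_m(n,\tilde\Sigma;\tilde h)$, where $h$ and $\tilde h$ are comparable. Then $\ell_1$ and $\tilde\ell_1$ have the same distribution if and only if there is a $c>0$ such that
\begin{align}\label{eq:scale}
\tilde\Sigma\text{ has the spectrum of }c\Sigma,\qquad \tilde h(y)=c^{mn/2}h(cy)\ \text{ for almost every }y>0.
\end{align}
\end{theorem}

\begin{proof}
The condition on $\tilde h$ in \eqref{eq:scale} says that $\tilde R^2$ is distributed as $R^2/c$. Sufficiency therefore follows from \eqref{eq:prod}.

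Conversely, suppose that the distributions agree. Then
\begin{align}\label{eq:mellin}
M_h(s)M_\Sigma(s)=M_{\tilde h}(s)M_{\tilde\Sigma}(s)\qquad(s\in\ii\mathbb R).
\end{align}
The meromorphic function in the definition of comparability must thus be $M_\Sigma/M_{\tilde\Sigma}$. This function is finite and positive on the real axis, so it has only finitely many zeros and poles, in conjugate pairs. Choose real polynomials $Q$ and $\tilde Q$ whose roots are these poles and zeros, respectively. Then $QM_\Sigma$ and $\tilde QM_{\tilde\Sigma}$ are entire functions of order at most one with the same zeros. By Hadamard's factorization theorem, their ratio is $e^{b_0+bs}$. Since the ratio is real on the real axis, $b$ is real. Absorbing $e^{b_0}$ in $\tilde Q$ and putting $c=e^{-b}$, we obtain $QM_\Sigma=\tilde QM_{\tilde\Sigma/c}$.

Let $L$ and $\tilde L$ be the largest eigenvalues under $\mathcal W_m(n,\Sigma)$ and $\mathcal W_m(n,\tilde\Sigma/c)$. Accordingly, put $A=\Sigma^{-1}/2$ and $\tilde A=c\tilde\Sigma^{-1}/2$. In the Gaussian case $R^2\sim\chi^2_{mn}$, so multiplication by $\E(\chi^2_{mn})^s$ gives
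\begin{align}\label{eq:QL}
Q(s)\,\E L^s=\tilde Q(s)\,\E\tilde L^s\qquad(\mathrm{Re}\,s\ge0).
\end{align}
We claim that $A$ and $\tilde A$ have the same spectrum.

Suppose first that $n\ge2$. Since $Q(\vartheta)x^s=Q(s)x^s$, Mellin inversion turns \eqref{eq:QL} into
\begin{align*}
\E\bigl[(Q(\vartheta)\psi)(L)\bigr]=\E\bigl[(\tilde Q(\vartheta)\psi)(\tilde L)\bigr]
\end{align*}
for every smooth $\psi$ with compact support in $(0,\infty)$. Take $\psi(x)=\psi_0(x-y)$, where $\psi_0\ge0$ is smooth, nonzero and supported in $[0,1]$. Then $Q(\vartheta)\psi$ and $\tilde Q(\vartheta)\psi$ are supported in $[y,y+1]$ and bounded by a power of $y$ for large $y$. We replace the two densities by their approximations in \eqref{eq:error} and integrate by parts. The adjoint of $\vartheta$ is $-1-\vartheta$. With $a=\min(a_1,\tilde a_1)$ and some $\delta>0$, we get
\begin{align*}
\int_0^\infty\psi_0(x-y)\varphi(x)\,dx=O(e^{-(a+\delta)y}),\qquad
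\varphi=Q(-1-\vartheta)B_{01}-\tilde Q(-1-\vartheta)\tilde B_{01}.
\end{align*}
If $\varphi\ne0$, then $\varphi(x)$ is asymptotic to a nonzero multiple of $x^\beta e^{-ax}$ for some $\beta$, whether or not $a_1=\tilde a_1$. The integral is then asymptotic to a nonzero multiple of $y^\beta e^{-ay}$, which is impossible. Hence $\varphi=0$, and the claim follows from Theorem~\ref{thm:recover} with $m=\tilde m$.

Suppose next that $n=1$. Then $\Phi(z)=\E e^{zL}=\prod_j(1-z/a_j)^{-\mu_j/2}$ near $z=0$. Equation \eqref{eq:QL} for $s=0,1,2,\dots$ gives $Q(z\,d/dz)\Phi=\tilde Q(z\,d/dz)\tilde\Phi$. This identity extends to the upper half-plane. Its left-hand side is bounded near every real point except the $a_j$, where it has exact order $|z-a_j|^{-\mu_j/2-\deg Q}$. Hence $d=\tilde d$, $a_j=\tilde a_j$ and $\mu_j+2\deg Q=\tilde\mu_j+2\deg\tilde Q$. Summation over $j$ gives $\deg Q=\deg\tilde Q$, and the claim follows.

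By the claim, $\tilde\Sigma$ has the spectrum of $c\Sigma$, and so $M_{\tilde\Sigma}(s)=c^sM_\Sigma(s)$. The zeros of $M_\Sigma$ are isolated. Therefore \eqref{eq:mellin} and continuity give $M_h(s)=c^sM_{\tilde h}(s)$ on the whole imaginary axis. Thus $\log R^2$ and $\log(c\tilde R^2)$ have the same characteristic function, which proves \eqref{eq:scale}.
\end{proof}

\begin{corollary}\label{cor:known}
For all $m,n\ge1$ and every fixed generator $h$, the distribution of $\ell_1$ under $\mathcal{EW}_m(n,\Sigma;h)$ determines the spectrum of $\Sigma$.
\end{corollary}

\begin{proof}
Every generator is comparable with itself. In \eqref{eq:scale}, the variables $R^2$ and $R^2/c$ then have the same distribution, which forces $c=1$.
\end{proof}

The function ${}_1P_1$ in \eqref{eq:SSH}, evaluated at the matrix $xY$, is the series $\sum_{k\ge0}h^{(k)}(0)\Pi_k(Y)x^k/k!$ with
\begin{align*}
\Pi_k(Y)=\sum_{\kappa}\frac{(n/2)_\kappa}{((m+n+1)/2)_\kappa}\,\mathcal C_\kappa(Y).
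\end{align*}
Here $\kappa$ runs over the partitions of $k$ with at most $m$ parts, $(\cdot)_\kappa$ is the generalized Pochhammer symbol, and $\mathcal C_\kappa$ is the zonal polynomial.

\begin{corollary}\label{cor:ray}
Let $m,n\ge1$. The sequence $\Pi_1(Y),\Pi_2(Y),\dots$ determines the spectrum of an $m\times m$ positive definite matrix $Y$. Hence so does ${}_1P_1(h^{(k)}(0):n/2;(m+n+1)/2;xY)$, as a power series in $x$, for any given $h$ with $h^{(k)}(0)\ne0$ for all $k\ge1$.
\end{corollary}

\begin{proof}
Under $\mathcal W_m(n,Y^{-1}/2)$, the results of \cite{Sugiyama,SH} state that $\Pr(\ell_1<x)$ is a constant multiple of $x^{mn/2}\sum_k\Pi_k(Y)(-x)^k/k!$. Equal sequences thus give proportional, and hence equal, distribution functions. Now apply Corollary~\ref{cor:known}.
\end{proof}

The first $m$ of these polynomials do not always suffice. If $n=m+1$, the Kummer relation shows that $e^{-x\tr Y/2}\,{}_1F_1(n/2;n;xY)$ is even in $x$. Then $\Pi_3$ is a polynomial in $\Pi_1$ and $\Pi_2$, so for $m\ge3$ the values $\Pi_1,\dots,\Pi_m$ cannot determine $m$ eigenvalues.

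We close this section by showing that Theorem~\ref{thm:ell} needs some restriction on the generators.

\begin{theorem}\label{thm:non}
Let $m,n\ge1$, and let $\Sigma$ and $\tilde\Sigma$ be any positive definite matrices of order $m$. There are generators $h$ and $\tilde h$ such that $\ell_1$ has the same distribution under $\mathcal{EW}_m(n,\Sigma;h)$ and $\mathcal{EW}_m(n,\tilde\Sigma;\tilde h)$. Both can be chosen to be entire functions and scale mixtures of the normal generator.
\end{theorem}

\begin{proof}
Put $h(y)=\E\bigl[(2\pi T_{\tilde\Sigma})^{-mn/2}\exp\{-y/(2T_{\tilde\Sigma})\}\bigr]$, and define $\tilde h$ in the same way from $T_\Sigma$. These functions are entire because the mixing variables are bounded away from zero. By \eqref{eq:prod}, in both models $\ell_1$ is distributed as the product of independent copies of $\chi^2_{mn}$, $T_\Sigma$ and $T_{\tilde\Sigma}$.
\end{proof}

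\section{Examples}\label{sec:ex}

We first apply Theorem~\ref{thm:ell} to some standard models, including the two used for computation in \cite{SSH}. Put $\nu=mn/2$. Table~\ref{tab} lists their generators and the transforms $M_h$, which are gamma or beta integrals. In the last row, $g$ is a nonzero polynomial that is nonnegative on $(0,\infty)$.

\begin{table}[ht]
\centering
\caption{Generators and their transforms, up to constant factors}\label{tab}
\begin{tabular}{llll}
\toprule
Model & $h(y)$ & Parameters & $M_h(s)$\\
\midrule
Matrix-variate $t$ & $(1+y/\rho)^{-\nu-\rho/2}$ & $\rho>0$ & $\rho^s\,\Gamma(\nu+s)\Gamma(\rho/2-s)$\\
Kotz type & $y^{q-1}\exp(-\theta y^r)$ & $\theta,r>0$, $q>1-\nu$ & $\theta^{-s/r}\,\Gamma((\nu+q-1+s)/r)$\\
Pearson type II & $(1-y)^b\,\mathbf 1_{\{y<1\}}$ & $b>-1$ & $\Gamma(\nu+s)/\Gamma(\nu+b+1+s)$\\
Polynomial times normal & $g(y)e^{-\theta y}$ & $\theta>0$ & $\theta^{-s}\,\Gamma(\nu+s)\times$ a polynomial\\
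\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor:table}
Fix $m,n\ge1$. Let $h$ and $\tilde h$ be generators in Table~\ref{tab}, possibly from different rows. Then $\ell_1$ has the same distribution under $\mathcal{EW}_m(n,\Sigma;h)$ and $\mathcal{EW}_m(n,\tilde\Sigma;\tilde h)$ if and only if \eqref{eq:scale} holds for some $c>0$.
\end{corollary}

\begin{proof}
The gamma function has no zeros and only real poles. Each transform in the table is therefore meromorphic with finitely many nonreal zeros and poles, and any two of the generators are comparable.
\end{proof}

For a contaminated normal model, $M_h$ has infinitely many nonreal zeros, and two such generators need not be comparable. These models are covered instead by Theorem~\ref{thm:main}, which uses only the tail.

\begin{corollary}\label{cor:mix}
For $n\ge2$, the conclusion of Corollary~\ref{cor:table} also holds when $h$ and $\tilde h$ are both finite scale mixtures of the normal generator, with any numbers of components.
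\end{corollary}

\begin{proof}
Here $\ell_1=SL$, where $L$ is the largest eigenvalue under $\mathcal W_m(n,\Sigma)$, and $S>0$ is independent of $L$ and takes finitely many values. Rescale each model as in \eqref{eq:scale} so that the largest values of $S$ and $\tilde S$ equal one. By \eqref{eq:tail}, for some $\delta>0$,
\begin{align*}
\Pr(\ell_1>x)=\Pr(S=1)\Pr(L>x)\{1+O(e^{-\delta x})\},
\end{align*}
and similarly for $\tilde\ell_1$. If the two distributions agree, then $L$ and $\tilde L$ satisfy \eqref{eq:flat}. By Theorem~\ref{thm:main}, the rescaled matrices have the same spectrum. The last paragraph of the proof of Theorem~\ref{thm:ell} then shows that the rescaled generators agree. The converse follows from \eqref{eq:prod}.
\end{proof}

Finally, we illustrate the role of the condition $n\ge2$ in Theorem~\ref{thm:main}. Let
\begin{align*}
\Sigma=\mathrm{diag}(1,1,1/2,1/2),\qquad \tilde\Sigma=\mathrm{diag}(1,1,5/8,1/3).
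\end{align*}
For $n=1$, we have $\ell_1=\chi_2^2+\zeta$, where $\zeta$ is the independent contribution of the last two coordinates. Hence $\Pr(\ell_1>x)=\E\min\{1,e^{(\zeta-x)/2}\}$. For both matrices, $\E e^{s\zeta}$ is finite for some $s>1/2$ and $\E e^{\zeta/2}=2$, because $(1-1/2)^2=(1-5/8)(1-1/3)=1/4$. Both tails therefore equal $2e^{-x/2}\{1+O(e^{-\delta x})\}$ for some $\delta>0$. Thus \eqref{eq:flat} holds for every $k$, although the spectra differ.

For $n\ge2$ and $\mu_1=2$, the function $U_1$ is a constant multiple of $e^{-a_1x}$. From (H3), \eqref{eq:local} and \eqref{eq:ratio}, we find
\begin{align*}
U_0\propto x^{-(n+1)/2}\Bigl\{1+\frac{(n+1)\tr\Sigma}{2x}+O(x^{-2})\Bigr\},\qquad
\frac{V_1}{U_1}-\frac{V_0}{U_0}\propto x^n\Bigl\{1-\frac{n\tr\Sigma}{x}+O(x^{-2})\Bigr\}.
\end{align*}
Multiplication and integration give $r_1=-(n-1)(\tr\Sigma-1/a_1)/2$ in \eqref{eq:tail}. For $n=2$, the two matrices above therefore have the tails
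\begin{align*}
\sqrt{2\pi x}\,e^{-x/2}\Bigl\{1-\frac1{2x}+O(x^{-2})\Bigr\}
\qquad\text{and}\qquad
\sqrt{2\pi x}\,e^{-x/2}\Bigl\{1-\frac{23}{48x}+O(x^{-2})\Bigr\},
\end{align*}
respectively. The leading terms still agree, but the first corrections distinguish the two spectra.

\end{document}
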